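# Feedback Erodes Conformal Coverage Only at a √log Rate (and Deeper Corrections Can Destroy It)

Claude

*Autonomous unpublished manuscript*

## Abstract

When an ML agent chooses its own data, conformal prediction remains valid if every ordering of the data is weighted by its likelihood. These weights are expensive, so Prinster et al. (2024) keep only the last $d$ of the $t$ feedback rounds. We ask how much coverage this can cost for agents that tilt the initial distribution by a factor of at most $e^\lambda$ in each round. For $d\le t/2$ and at most $t$ initial points, the worst-case loss vanishes **if and only if** $\lambda\sqrt{\ln t}\to0$ and $\lambda\ln^2(d+2)\to0$. At every fixed depth, including standard full conformal prediction, the loss has exact order $\lambda\sqrt{\ln t}$, where existing bounds give $\lambda\sqrt t$. No stability or mixing is assumed. The second condition shows that depth itself is a hazard: there are regimes in which both the uncorrected and the exact method are asymptotically valid, while correcting half of the rounds has worst-case coverage tending to zero.

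## 1. Introduction

In active learning and black-box optimization, each query depends on earlier observations. This feedback violates exchangeability, the assumption behind standard conformal prediction (CP) (Vovk et al., 2005). Building on Tibshirani et al. (2019) and Fannjiang et al. (2022), Prinster et al. (2024) showed that likelihood weights on permutations restore validity for any data distribution.

The algorithm they run is a truncation of these weights, which keeps the likelihood factors of the $d$ most recent rounds. Their guarantee does not apply when $d<t$. They suggest choosing $d$ by computational budget, expecting a larger depth to approximate the guarantee better. Two questions follow. How quickly does uncorrected feedback accumulate? And does a partial correction reduce the damage?

- **Feedback accumulates very slowly.** For any joint distribution whose conditional densities lie within a factor of two of a fixed law, we bound the coverage loss of full CP by a sum that discounts the round $m$ steps back by $1/m$. For agents with shift magnitude $\lambda$, this gives $O(\lambda\sqrt{\ln t})$, and we prove a matching lower bound. The guaranteed horizon grows from order $\lambda^{-2}$ to $\exp(c\lambda^{-2})$.
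- **Partial correction has a threshold of its own.** We prove a finite-sample guarantee for every depth. Over long horizons, no depth $d\le t/2$ improves the worst-case rate, and coverage can collapse once $\ln d$ is large compared with $\lambda^{-1/2}$. This threshold is sharp.

## 2. Background

### 2.1 Multistep Feedback Covariate Shift

Let $n,t\ge1$, $N=n+t$ and $Z_j=(X_j,Y_j)$. The test point is $Z_N$, and round $j$ has *lag* $N+1-j$. Under multistep feedback covariate shift (MFCS), the first $n$ points are IID from $P^{(0)}=P_X^{(0)}\times P_{Y|X}$. For $j>n$, the agent draws $X_j$ with density $w_j(x\mid Z_{<j})$ relative to $P_X^{(0)}$, and $Y_j$ is drawn from $P_{Y|X}$.

A **$\lambda$-agent** is one with

$$w_j(x\mid Z_{<j})\propto\exp\big(\lambda u_j(x;Z_{<j})\big),\qquad 0\le u_j\le1.$$

This is the query rule of Prinster et al. (2024), with the range of the utility absorbed into $\lambda$. The utilities may depend on the past in any way. Throughout, $0<\lambda\le1/2$, so that

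$$\tfrac12\le e^{-\lambda}\le w_j\le e^{\lambda}\le2,\qquad \int(w_j-1)^2\,dP_X^{(0)}\le\lambda^2.$$

An agent is *symmetric* if each $w_j$ ignores the order of $Z_{<j}$.

### 2.2 Exact and Depth-$d$ Conformal Weights

For $0\le d\le t$, define a law on permutations and a weight vector by

$$\widehat P_d(\sigma)\propto\prod_{j=N-d+1}^{N}w_j\big(X_{\sigma(j)}\mid Z_{\sigma(1)},\dots,Z_{\sigma(j-1)}\big),\qquad W_i^{(d)}=\widehat P_d\{\sigma(N)=i\}.$$

Depth $0$ gives the uniform weights $U$, and depth $t$ gives the exact weights $W$. For uniform $P_X^{(0)}$, which all our lower bounds use, $W^{(d)}$ is precisely the $d$-step estimate of Prinster et al.

Let $\mathcal B$ be the bag (multiset) of all $N$ points, and let $V_i=\mathcal S(Z_i,\mathcal B)$ be any scores. This covers full CP and split CP with a pretrained model. The depth-$d$ prediction set misses $Y_N$ exactly when

$$\sum_iW_i^{(d)}\mathbf 1\{V_i\ge V_N\}\le\alpha. \tag{1}$$

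The *coverage gap* is the probability of (1) minus $\alpha$. We write $G(n,t,d,\lambda)$ for its supremum over $P^{(0)}$, $\lambda$-agents and scores. IID data show that $G\ge-1/N$.

## 3. Related Work

**Coverage Beyond Exchangeability** Barber et al. (2023) bound the gap by total variation (TV) distances between the data and its swapped versions. Barber and Tibshirani (2025) bound it by the TV distance to a working model. Since depth-$d$ CP is exact for the model in which the first $N-d$ points are IID, their bound and Pinsker's inequality give $G=O(\lambda\sqrt{t-d})$. We know of no better earlier bound. The reduction in Section 4.1 is an argument of their type, and our contribution is to estimate its terms. Other guarantees treat split CP or jackknife variants for time series (Barber and Pananjady, 2025; Jiang et al., 2026; Zhai et al., 2026), or full CP with stable learners (Liang et al., 2026).

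**Conformal Prediction for Agents** Fannjiang et al. (2022) treat one round of feedback, and Nair and Janson (2023) obtain validity by Monte Carlo resampling. Prinster et al. (2026) approximate past policies by a mixture, while stating their guarantee for the exact weights. On a uniform two-point library, $\lambda$-agents are the sources of Santha and Vazirani (1986).

## 4. Theory Contributions

### 4.1 What the Bag Reveals About the Test Point

**Informal Statement of the Key Insight** Standard CP loses coverage only if the bag reveals which of its points came last. An agent can leave clues in the bag, but only about points it has already seen. A clue left $m$ rounds before the end cannot distinguish among the $m$ points still to come, so the test point receives about a $1/m$ share of it. These shares add up to $\ln t$.

**Formal Sketch of the Key Insight** Put $\tau=\mathrm{TV}(W,U)$ and $\tau_d=\mathrm{TV}(W^{(d)},U)$. Both are functions of the bag. Given $\mathcal B$, the test point has law $\sum_iW_i\delta_{Z_i}$, so

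$$\mathbb E\tau=\sup_\varphi\mathbb E[\varphi_N-\bar\varphi],\qquad \varphi_i=\varphi(Z_i,\mathcal B)\in[0,1],\quad \bar\varphi=\frac1N\sum_i\varphi_i. \tag{2}$$

Let $\varphi_i$ indicate that $\#\{k:V_k\ge V_i\}\le(\alpha+\tau_d)N$. Then (1) implies $\varphi_N=1$, while $\bar\varphi\le\alpha+\tau_d$. Hence

$$\text{coverage gap}\ \le\ \mathbb E\tau+\mathbb E\tau_d. \tag{3}$$

### 4.2 A General Bound on Accumulated Feedback

**Main Formal Result** The first theorem does not assume MFCS. In particular, $Y\mid X$ may also drift adaptively.

**Theorem 4.1.** *Let $N\ge2$. Suppose each $Z_j$ has, given $Z_{<j}$, a density $w_j\in[1/2,2]$ relative to a fixed law $P^{(0)}$. Put $\chi_j^2=\mathbb E\int(w_j-1)^2dP^{(0)}$. Then*

$$\mathbb E\tau\ \le\ \chi_N+6\bigg(\sum_{j<N}\frac{\chi_j^2}{N-j}\bigg)^{1/2}.$$

*The same quantity bounds the coverage gap of standard full CP, for every score and every $\alpha$.*

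**Proof Sketch** The full proof is in Appendices A.1 and A.2.

1. *Splitting:* regard each point as being, with probability $1/2$, a fresh draw from $P^{(0)}$, and otherwise a message about the past.
2. *Discounting:* the information that the messages carry about the last fresh point is at most the sum of their information contents, each divided by the number of fresh points that follow it.

*Remark 4.2.* Swapping data points cannot give this rate. Let the $X_j$ be signs whose running products are independent with mean $\lambda/3$. Swapping unequal $X_i$ and $X_N$ flips every product in between, so the average swap distance has order $\min\{1,\lambda\sqrt t\}$.

### 4.3 A Guarantee at Every Depth

**Theorem 4.3.** *For $1\le d\le t$,*

$$G(n,t,d,\lambda)\ \le\ 7\lambda\sqrt{\ln(et)}+\min\Big\{\frac{\lambda d}{2},\ \sqrt{2\lambda}\,\log_2(2d)\Big\}.$$

*For $d=0$ the second term is absent. If the covariates lie in a library of $K$ points, the second term may be replaced by $C\big(\lambda\ln^2(ed)+\lambda K+\sqrt{K/N}\big)$, where $C$ is absolute.*

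**Proof Sketch** Under $\widehat P_d$, the order of the last $2m$ points is uniform up to a tilt of size $e^{O(\lambda m)}$. The last $m$ points are therefore close to a random half of them. Summing over dyadic $m$ bounds $\tau_d$ for every bag (Appendix A.3).

## 5. Worst-Case Results

Both agents below are symmetric, ignore the labels, and use a finite library with uniform $P_X^{(0)}$. Proofs are in Appendix B.

### 5.1 Feedback Does Accumulate

**Theorem 5.1.** *There are $c,C>0$ depending only on $\alpha$ such that, if $t\ge C(d+2)$, some $\lambda$-agent and absolute-residual score have depth-$d$ coverage gap at least*

$$c\min\Big\{1,\ \lambda\sqrt{\ln\tfrac{t}{d+2}}\Big\}-\frac1N.$$

*Their coverage tends to $0$ when $\lambda^2\ln\frac t{d+2}\to\infty$.*

The agent biases one family of parity checks at each dyadic range of lags. Each family supplies an independent weak clue about the test point.

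### 5.2 Depth Can Destroy Coverage

**Theorem 5.2.** *Fix an integer $K$ with $1/K<1-\alpha$. There are $c,C>0$ depending only on $\alpha$ and $K$ such that the following holds whenever $n\le t$ and $\max\{C,\lambda^{-100}\}\le d\le t/2$. Some $\lambda$-agent on $K$ points, with the fixed score $|y|$, has depth-$d$ coverage gap at least*

$$c\min\{1,\lambda\ln^2d\}.$$

*If $\lambda\ln^2d\ge C$, its coverage is at most $1/K+1/d$.*

The agent slightly oversamples one library point during the rounds that the truncation ignores. The depth-$d$ weights must account for this surplus without those rounds. They concentrate on a history that almost never occurs, in which the most recent queries strongly favor that point.

With a fixed score, standard CP has gap at most $\lambda$ (Appendix A.4). The failure in Theorem 5.2 is therefore caused by the correction.

### 5.3 The Boundary of Validity

**Corollary 5.3.** *Fix $\alpha$, and let $n\le t$ and $0\le d\le t/2$.*

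1. *If $t\ge\max\{C,\lambda^{-200}\}$, then $G\ge c\min\{1,\lambda\sqrt{\ln t}\}$, with $c,C$ depending only on $\alpha$. Depth $0$, and every other fixed depth, attains this order.*
2. *Let $t\to\infty$, with $n,d,\lambda$ varying arbitrarily, and put $\Psi=\lambda\sqrt{\ln t}+\lambda\ln^2(d+2)$. Then $G\to0$ if and only if $\Psi\to0$. If $\Psi\to\infty$, the worst-case coverage tends to $0$.*

For example, take $\lambda=1/\ln t$. Depth $0$ is asymptotically valid for every agent and score, and depth $t$ is valid in finite samples. Yet depths $\lfloor\sqrt t\rfloor$ and $\lfloor t/2\rfloor$ have worst-case coverage tending to zero.

## 6. Discussion

Full CP tolerates weak feedback for exponentially longer than earlier bounds indicate, even with an unstable learner. The estimation depth, however, does not interpolate safely between ignoring feedback and correcting it.

Three limitations remain. First, the lower bounds use designed agents and very large horizons, so they do not contradict the gains that Prinster et al. observe at $d\le4$ under strong shifts. Second, we do not analyze their scheme of routing queries randomly between training and calibration. Third, although the depth threshold is sharp, we identify the rate $\lambda\ln^2d$ below it only for fixed libraries (for example when $d\ge\max\{\sqrt t,\lambda^{-100}\}$). For unrestricted libraries, our upper bound on the depth term is the square root of our lower bound.

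## Appendix A. Coverage Guarantee Proofs and Details

### A.1 The Discounting Lemma

The proof combines a without-replacement version of Han's (1978) inequality with the averaging argument for the cup game of Dietz and Sleator (1987).

**Lemma A.1.** *Let $F_1,\dots,F_m$ be IID from a nonatomic law, and let $\mathcal F$ be their unordered set. Let $0\le e_1\le\dots\le e_k<m$ be integers. Suppose that $M_1,\dots,M_k$ are random variables such that $F_{>e_s}$ is independent of $(F_{\le e_s},M_{\le s})$ for each $s$. Put $\kappa_s=I(M_s;F_{\le e_s},M_{<s})$. Then*

$$I(F_m;M_{\le k}\mid\mathcal F)\le\sum_{s=1}^k\frac{\kappa_s}{m-e_s}.$$

*Proof.* Write $\xi_\ell=F_{m+1-\ell}$ and

$$A_s(\ell)=\frac1\ell\, I(\xi_{\le\ell};M_{\le s}\mid\mathcal F).$$

We first show that $A_s(\ell)$ is nondecreasing for $1\le\ell\le m-e_s$. By the chain rule, it is the running average of

$$a_\ell=\ln(m-\ell+1)-H(\xi_\ell\mid\mathcal F,M_{\le s},\xi_{<\ell}).$$

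Let $\ell<m-e_s$ and condition on $(\mathcal F,M_{\le s},\xi_{<\ell})$. Then $\xi_\ell$ and $\xi_{\ell+1}$ are distinct, and by exchangeability they have the same law on $r=m-\ell+1$ points. Two independent draws from that law are distinct with probability at most $1-1/r$. By data processing, the mutual information of $\xi_\ell$ and $\xi_{\ell+1}$ is thus at least $\ln\frac r{r-1}$. Therefore

$$H(\xi_{\ell+1}\mid\mathcal F,M_{\le s},\xi_{\le\ell})\le H(\xi_\ell\mid\mathcal F,M_{\le s},\xi_{<\ell})-\ln\frac r{r-1},$$

which says that $a_{\ell+1}\ge a_\ell$.

Next put $\ell_s=m-e_s$. The chain rule and the independence hypothesis give

$$I(\xi_{\le\ell_s};M_s\mid\mathcal F,M_{<s})\le I(M_s;F_{\le m},M_{<s})=\kappa_s.$$

With $A_0\equiv0$ and $\ell_0=m$, it follows that

$$A_s(\ell_s)\le A_{s-1}(\ell_s)+\frac{\kappa_s}{\ell_s}\le A_{s-1}(\ell_{s-1})+\frac{\kappa_s}{\ell_s}.$$

Sum over $s$ and use $A_k(1)\le A_k(\ell_k)$. ∎

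### A.2 Proof of Theorem 4.1

Fix $\varphi$ as in (2), and put $\Sigma=\sum_{j<N}\chi_j^2/(N-j)$. Replacing $w_N$ by $1$ changes $\mathbb E[\varphi_N-\bar\varphi]$ by at most $\mathbb E\int|w_N-1|\,dP^{(0)}\le\chi_N$. So assume $w_N=1$. By attaching independent uniform tags to the points, we may also assume that $P^{(0)}$ is nonatomic. We will use the identity

$$\mathbb E\frac1{1+\mathrm{Bin}(k,p)}=\frac{1-(1-p)^{k+1}}{(k+1)p}. \tag{4}$$

*Step 1: Split off fresh points.* As in Nummelin (1978), generate the data using independent fair coins $B_1,\dots,B_{N-1}$, and set $B_N=1$. If $B_j=1$, draw $Z_j$ from $P^{(0)}$ and call it fresh. Otherwise draw it with density $2w_j-1$. Let $\tilde\varphi=\sum_iB_i\varphi_i/\sum_iB_i$.

Condition on the coins and apply Lemma A.1, with the fresh points as the $F_i$ and the others as the $M_s$. For a message sent in round $j$, $\kappa_s$ is at most the expected Kullback–Leibler (KL) divergence of its conditional law from $P^{(0)}$. That divergence is at most the $\chi^2$-divergence $4\int(w_j-1)^2dP^{(0)}$, which is independent of $B_j,\dots,B_N$.

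The number of fresh points after round $j$ is $1+\mathrm{Bin}(N-j-1,1/2)$. Averaged over the coins using (4), the bound of the lemma is therefore at most

$$\sum_{j<N}\frac12\cdot4\chi_j^2\cdot\frac2{N-j}=4\Sigma.$$

The bag is a function of $(\mathcal F,M_{\le k})$, and $Z_N$ is uniform on $\mathcal F$ given $\mathcal F$ and the coins. Pinsker's and Jensen's inequalities now give

$$\mathbb E[\varphi_N-\tilde\varphi]\le\sqrt{2\Sigma}. \tag{5}$$

*Step 2: Compare the fresh points with all points.* Given the ordered data, the coins $B_j$, $j<N$, are independent with parameters $1/(2w_j(Z_j\mid Z_{<j}))\ge1/4$. Change these parameters to $1/2$, one at a time.

Flipping $B_j$ changes $\tilde\varphi$ by at most $(2+\sum_{i<N,\,i\ne j}B_i)^{-1}$. At every stage, the mean of this quantity is at most $\mathbb E(1+\mathrm{Bin}(N-1,1/4))^{-1}\le4/N$. So $\mathbb E\tilde\varphi$ changes in total by at most

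$$\frac2N\sum_{j<N}\mathbb E\Big|\frac1{w_j(Z_j\mid Z_{<j})}-1\Big|\le\frac2N\sum_{j<N}\chi_j\le\sqrt{2\Sigma},$$

where the last step is Cauchy–Schwarz.

Once all the parameters equal $1/2$, symmetry and (4) show that the conditional mean of $\tilde\varphi$ is $\vartheta\varphi_N+(1-\vartheta)\bar\varphi$, where $\vartheta=(1-2^{1-N})/(N-1)\le1/2$. Together with (5), this gives

$$(1-\vartheta)\,\mathbb E[\varphi_N-\bar\varphi]\le2\sqrt{2\Sigma}.$$

Since $4\sqrt2<6$, the theorem follows from (2) and (3). ∎

### A.3 Proof of Theorem 4.3

Theorem 4.1 gives $\mathbb E\tau\le7\lambda\sqrt{\ln(et)}$, so by (3) it remains to bound $\tau_d$. Fix the data. Write $\widehat{\mathbb E}$ and $\mathbb E_U$ for expectations under $\widehat P_d$ and under a uniform permutation.

*Step 1: Small depths.* Exponential tilting by a function with range $b$ has KL divergence at most $b^2/8$. Here $b\le2\lambda d$, so Pinsker's inequality gives $\tau_d\le\lambda d/2$.

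*Step 2: A dyadic comparison.* Let $m$ range over the powers of two up to $d$. Put $m^+=2m$, except that $m^+=N$ for the largest $m$. For any $\ell$, let $T_\ell$ be the set of indices in the last $\ell$ positions.

Given the first $N-m^+$ positions, $\widehat P_d$ is the uniform law on orderings of $T_{m^+}$, tilted by $e^\Lambda$. Here $\Lambda$ is the sum of $\ln w_j$ over the last $\min\{m^+,d\}\le2m$ positions. Let $D_m$ be the $\widehat P_d$-expected KL divergence of this conditional law from uniform, and put $s_m=\sqrt{D_m/(2m)}$. Since $\Lambda$ has range at most $4\lambda m$, we have $s_m\le\sqrt{2\lambda}$.

We claim that if a function $f$ of $m$-sets changes by at most $1/m$ when one element is exchanged, then

$$\widehat{\mathbb E}f(T_m)-\mathbb E_Uf(T_m)\le\sum_{m'\ge m}s_{m'}. \tag{6}$$

Let $f^+(T)$ be the average of $f$ over the $m$-subsets of an $m^+$-set $T$. Reveal a uniform $m$-subset of $T$ one element at a time. Each increment of the Doob martingale of $f$ has range at most $1/m$, because a transposition couples the completions of any two choices. So $f-f^+$ has log moment generating function at most $\gamma^2/(8m)$ at $\gamma$.

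The variational formula for KL divergence, used as in Bobkov and Götze (1999), and Jensen's inequality give $\widehat{\mathbb E}[f(T_m)-f^+(T_{m^+})]\le s_m$. Moreover, $f^+$ changes by at most $1/m^+$ under an exchange and has the same uniform mean as $f$. Iterating proves (6).

Taking $m=1$ and $f$ an indicator gives

$$\tau_d\le\sum_ms_m\le\sqrt{2\lambda}\log_2(2d).$$

*Step 3: Finite libraries.* Let $\nu(T)$ be the empirical law of the covariates indexed by $T$, and put $\rho=\mathrm{TV}(\nu(T_N),P_X^{(0)})$. Fix the first $N-m^+$ positions, and reveal a uniform ordering of $T=T_{m^+}$ in time order.

At lag $\ell$, the conditional mean of $\ln w_j$ is $\int\ln w_j\,d\nu(T_\ell)$. The function $\ln w_j$ has range at most $\lambda$, and Hoeffding's lemma gives $|\int\ln w_j\,dP_X^{(0)}|\le\lambda^2/8$. Hence $|\Lambda|\le x+\Xi$, where

$$x=2m\lambda\big(\mathrm{TV}(\nu(T),P_X^{(0)})+\lambda\big),\qquad \Xi=|\Lambda_{\rm mart}|+\lambda\sum_{\ell\le\min\{m^+,d\}}\mathrm{TV}(\nu(T_\ell),\nu(T)),$$

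and $\Lambda_{\rm mart}$ is the martingale part of $\Lambda$.

By Hoeffding's inequality without replacement, the $\ell$-th distance exceeds $y$ with probability at most $2^Ke^{-2\ell y^2}$. With Azuma's inequality, this shows that $\Xi$ has sub-Gaussian norm at most $C\lambda\sqrt{Km}$.

Split $\Lambda$ into two parts, bounded in absolute value by $x$ and by $\Xi$. The conditional KL divergence is at most the order-two Rényi divergence. By Jensen and Cauchy–Schwarz, with expectations over the uniform ordering of $T$, it is thus at most

$$\ln\mathbb Ee^{2(\Lambda-\mathbb E\Lambda)}\le4h(x)+C\lambda^2Km,\qquad h(x)=\min\{x,x^2\}.$$

The function $h$ is increasing and 2-Lipschitz, so

$$h(x)\le4m\lambda(\rho+\lambda)+4m^2\lambda^2\,\mathrm{TV}(\nu(T),\nu(T_N))^2.$$

Thus $\mathbb E_Uh(x)\le Cm\lambda(\rho+\lambda K)$. Apply (6) at scale $m^+$ to $h(x)/(4m\lambda)$; for the largest $m$ this function is constant. We obtain

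$$s_m^2\le C\lambda v_{2m},\qquad\text{where } v_m=\rho+\lambda K+\sum_{m'\ge m}s_{m'}.$$

Since $v_m=v_{2m}+s_m$, it follows that $\sqrt{v_m}\le\sqrt{v_{2m}}+\sqrt{C\lambda}$. Summing over scales gives

$$\tau_d\le v_1\le C'\big(\rho+\lambda K+\lambda\ln^2(ed)\big).$$

Finally, every query law is within $\lambda$ of $P_X^{(0)}$ in TV. A martingale variance bound for each of the $K$ counts then gives $\mathbb E\rho\le\lambda+\sqrt{K/N}$. ∎

### A.4 Standard CP with a Fixed Score

For a fixed score, the conditional distribution function of each $V_j$ given the past is uniformly within $\lambda/2$ of its distribution function under $P^{(0)}$. Let $\zeta_j$ be the randomized conditional probability integral transforms, which are IID uniform. Then $V_i<V_N$ implies $\zeta_i\le\zeta_N+\lambda$.

A miss requires at least $k=\lceil(1-\alpha)N\rceil$ such indices $i$, which is impossible if $k=N$. Otherwise it forces $\zeta_N+\lambda$ to be at least the $k$-th smallest of $\zeta_1,\dots,\zeta_{N-1}$. This has probability at most $1-k/N+\lambda\le\alpha+\lambda$. ∎

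## Appendix B. Worst-Case Constructions

### B.1 Proof of Theorem 5.1

The use of checksums at several scales is related to the card-guessing strategies of Menuhin and Naor (2021).

*Step 1: Define the agent.* Put $\epsilon=\lambda/3$, $J=\lfloor\frac12\log_2\frac t{d+2}\rfloor$ and $m_k=2^{k-1}(d+2)$. Then $2m_J\le2^{-J}t$. The library is $\prod_{k=1}^J(\{1,\dots,m_k\}\times\{\pm1\})$, so a point has a *cell* $c_k(x)$ and a *sign* $s_k(x)$ at each scale $k$.

Phase $k$ consists of the lags in $(m_k,2m_k]$. During it, the agent uses

$$w_j(x\mid Z_{<j})=1+\epsilon\,s_k(x)\prod_{i<j:\ c_k(X_i)=c_k(x)}s_k(X_i).$$

In all other rounds $w_j=1$. This is a symmetric $\lambda$-agent. It is idle in the last $d$ rounds, so $W^{(d)}=U$.

*Step 2: The bag identifies the test point.* The coordinate processes for different scales are independent. Fix $k$, and let $R_j$ be the product of the signs in the cell of $X_j$ just after round $j$. The cells are IID uniform. Given the cells, the $R_j$ are independent, with mean $\epsilon$ in phase $k$ and mean $0$ otherwise.

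Let $A_k(i)$ be the product of the signs of the *other* points of the bag in the cell of $X_i$. If there are none, let $A_k(i)=s_k(X_i)=R_i$. This is a function of $(Z_i,\mathcal B)$.

If $X_i$ is not alone, then $A_k(i)=R_{i'}R_iR_{i''}$. Here $i'$ is the previous visit to the cell (omit the factor if there is none) and $i''$ is the final visit. In all cases, after cancellation, $A_k(i)$ is a product of distinct $R_j$ that includes one with $j\le i$. Its mean therefore lies in $[0,\epsilon]$, and is $0$ when $i$ has lag above $2m_k$.

For the test point, the mean is $\epsilon$ times the probability that the previous visit fell in phase $k$:

$$\mathbb EA_k(N)=\epsilon\Big(1-\frac1{m_k}\Big)^{m_k-1}\Big(1-\Big(1-\frac1{m_k}\Big)^{m_k}\Big)\ge\frac\epsilon5.$$

So the vector $(A_k(i))_{k\le J}$ has TV distance from uniform at most $\epsilon\sum_km_k/N\le\epsilon2^{-J}$ on average over $i$. For $i=N$, it consists of $J$ independent signs with means at least $\epsilon/5$. The standard TV and Hellinger bounds for biased coins, together with (2), give

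$$\mathbb E\tau\ge\max\Big\{c_0\min\{1,\epsilon\sqrt J\},\ 1-e^{-J\epsilon^2/200}\Big\}-\epsilon2^{-J}, \tag{7}$$

with $c_0>0$ absolute.

*Step 3: Convert this into lost coverage.* Let $Y$ be uniform on $[0,1]$ and independent of $X$. Flag the points with $W_i>1/N$; this depends only on $X_i$ and the bag of covariates. Use the symmetric predictor that equals $-1$ at flagged covariates and $0$ elsewhere. Its residuals rank the flagged points highest, with a uniformly random order within each group.

Let $f$ be the fraction of flagged points and $\alpha'=\lfloor\alpha N\rfloor/N$. Given the covariate bag, the test point is flagged with probability $f+\tau$. It is missed with probability $\pi_1=\min\{1,\alpha'/f\}$ if flagged, and $\pi_0=(\alpha'-f)_+/(1-f)$ otherwise. The conditional miss probability is thus

$$\alpha'+\tau(\pi_1-\pi_0)\ge\alpha'+\tau\min\{\alpha',1-\alpha'\}.$$

For $C$ large, (7) now gives the stated gap. If $\tau\ge1-\alpha'$, then $f\le\alpha'$ and the conditional miss probability is at least $\tau$. When $\lambda^2J\to\infty$, (7) gives $\mathbb E\tau\to1$, so coverage tends to $0$. ∎

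### B.2 Proof of Theorem 5.2

Constants in this section depend only on $\alpha$ and $K$. We take $d$ large, and recall that $\lambda\ge d^{-0.01}$.

*Step 1: Define the agent.* Call one library point *special*, and let $S_j$ count its occurrences in the first $j$ rounds. Put

$$p=\frac1K,\quad\delta=\frac{\lambda p(1-p)}4,\quad\epsilon=\frac\delta5,\quad r=d^{0.55},\quad L=\lceil d^{0.6}\rceil,\quad M=\lfloor d^{0.7}\rfloor,$$

$$S^*=pN+\delta(t-d)-\epsilon p(1-p)(M-L),\qquad\bar q=S^*/N.$$

Since $t-d\ge N/4$ and $M\le N/4$, we have $p+\epsilon\le\bar q\le p+\delta$.

Let $\Theta=\operatorname{logit}(1-\alpha/2)-\operatorname{logit}p$. Choose a constant $\kappa>0$ such that raising $\operatorname{logit}\bar q$ by any $\theta\in[0,\Theta]$ raises the probability by at least $\kappa\theta$. For $1\le m\le M$, define

$$\theta_m=\beta\ln^2\frac M{\max\{m,L+1\}},\qquad\beta=\min\Big\{\frac{\epsilon\kappa}{16},\ \frac\Theta{\ln^2(M/(L+1))}\Big\},$$

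and define $q_m$ by $\operatorname{logit}q_m=\operatorname{logit}\bar q+\theta_m$. Then

$$q_m\ge p+\epsilon+\kappa\theta_m,\qquad\min\{\Theta,c\lambda\ln^2d\}\le\theta_1\le\Theta. \tag{8}$$

Let $\psi$ equal $1$ on $(-\infty,-3r]$, equal $0$ on $[-2r,\infty)$, and be linear in between. The agent acts as follows, treating all non-special points alike.

- In rounds $n<j\le N-d$, it uses a biased coin in the manner of Efron (1971). With $g_j=S_j-pj-\delta(j-n)$, it queries the special point with probability $p+2\delta$ if $g_{j-1}<0$, and with probability $p$ otherwise.
- At lags $L<m\le M$, it uses the density
$$1-\epsilon a_m\big(\mathbf 1\{x\text{ special}\}-p\big),\qquad a_m=\psi\Big(S^*-S_{N-m}-\sum_{i\le m}q_i\Big).$$
- In all other rounds, $w_j=1$.

Each density has the form $1+\gamma(\mathbf 1\{x\text{ special}\}-p)$ with $|\gamma|\le\lambda/2$, and depends only on the round and the current count. So this is a symmetric $\lambda$-agent.

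*Step 2: The final count is close to $S^*$.* We show that $\mathcal E=\{|S_N-S^*|\le r\}$ has probability at least $1-1/d$.

In the first stage, $g_j$ drifts toward zero at rate $\delta$. For either sign, $\Phi_j=e^{\pm\delta g_j}$ therefore satisfies, by Hoeffding's lemma,

$$\mathbb E\Phi_j\le e^{-7\delta^2/8}\,\mathbb E\Phi_{j-1}+2,\qquad\mathbb E\Phi_n\le e^{n\delta^2/8}.$$

Since $t-d\ge n/2$, this gives $\mathbb E\Phi_{N-d}\le5/\delta^2$. Hence $|g_{N-d}|\le r/2$ except with probability at most $10\delta^{-2}e^{-\delta r/2}$.

Now run the last $d$ rounds with every $a_m$ forced to $1$. Except with probability at most $2e^{-r^2/(2d)}$, all partial counts over these rounds stay within $r/2$ of their means. On these two events $\mathcal E$ holds, and for $L<m\le M$,

$$S^*-S_{N-m}-\sum_{i\le m}q_i\le r-\epsilon m\le-3r,$$

because $\epsilon L\ge cd^{0.59}$. So the actual agent, run with the same randomness, also uses $a_m=1$ throughout. The two failure probabilities sum to at most $1/d$.

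*Step 3: Write the depth-$d$ law as a tilted product measure.* Fix data in $\mathcal E$. For a permutation, let $\xi_m$ indicate that the point placed at lag $m$ is special, and put $\Delta_m=\sum_{i\le m}(\xi_i-q_i)$. Along the permuted sequence,

$$a_m=\psi(\Delta_m+S^*-S_N).$$

Thus $a_m=0$ if $\Delta_m\ge-r$, and $a_m=1$ if $\Delta_m\le-4r$.

Under a uniform permutation, each of the first $M$ conditional probabilities $\mathbb P\{\xi_m=1\mid\xi_{<m}\}$ is $\bar q+O(M/N)$. Since $M^2/N\le r$, the law of $\xi_{\le M}$ is pointwise within a factor $e^{O(r)}$ of the IID Bernoulli$(\bar q)$ law.

Let $R$ be the product of the Bernoulli$(q_m)$ laws. Put $b_m=\theta_m-\theta_{m+1}$, with $\theta_{M+1}=0$. Summation by parts gives $\sum_m\theta_m(\xi_m-q_m)=\sum_mb_m\Delta_m$. So for every event $A$ determined by $\xi_{\le M}$,

$$\widehat P_d(A)\le e^{O(r)}\frac{\mathbb E_R[e^F\mathbf 1_A]}{\mathbb E_Re^F},\qquad F=\sum_{L<m\le M}\Big[-b_m\Delta_m+\ln\big(1-\epsilon a_m(\xi_m-p)\big)\Big]. \tag{9}$$

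We have $0\le b_m\le2\sqrt{\beta\theta_m}/m$ and $\sum_mb_m\le\Theta$.

By Kolmogorov's inequality, $\max_m|\Delta_m|\le r$ with $R$-probability at least $1/2$. On that event all the $a_m$ vanish. Therefore

$$\mathbb E_Re^F\ge\tfrac12e^{-\Theta r}. \tag{10}$$

*Step 4: Bound the second moment.* Let $a_m'=\psi(\Delta_{m-1}+S^*-S_N)$. It is determined by $\xi_{<m}$, and $|a_m-a'_m|\le1/r$. By (8) and $\ln(1+y)\le y$, the $m$-th summand of $F$ is at most

$$\frac1r+\big[-b_m\Delta_m-\epsilon\kappa\theta_ma'_m\big]+\big[-\epsilon a'_m(\xi_m-q_m)-\epsilon^2a'_m\big].$$

If $\Delta_m\ge-5r$, the first bracket is at most $5rb_m$. Otherwise $a'_m=1$, and the bracket is at most

$$2\sqrt{\beta\theta_m}\,\frac{|\Delta_m|}m-\epsilon\kappa\theta_m\le\frac\beta{\epsilon\kappa}\frac{\Delta_m^2}{m^2}\le\frac{\Delta_m^2}{16m^2}.$$

Let $\Gamma$ be the sum of the second brackets and $Q=\sum_{m\le M}\Delta_m^2/m^2$. We have shown that

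$$F\le O(r)+Q/16+\Gamma.$$

Applying Hoeffding's lemma successively gives $\mathbb E_Re^{4\Gamma}\le1$.

Next, $Q=\|H(\xi-q)\|^2$, where $H_{mi}=\mathbf 1\{i\le m\}/m$. Hardy's inequality states that the singular values $\sigma_i$ of $H$ are at most $2$. Also $\sum_i\sigma_i^2=\sum_{m\le M}1/m\le\ln(eM)$. Linearizing with an independent standard Gaussian vector $\zeta$, as in Hsu et al. (2012), and using Hoeffding's lemma again,

$$\mathbb E_Re^{Q/4}=\mathbb E\,e^{\langle H^\top\zeta,\,\xi-q\rangle/\sqrt2}\le\mathbb E\,e^{\|H^\top\zeta\|^2/16}=\prod_i\Big(1-\frac{\sigma_i^2}8\Big)^{-1/2}\le(eM)^{1/8}.$$

Cauchy–Schwarz now gives $\mathbb E_Re^{2F}\le e^{O(r)}$. With (9), (10) and one more use of Cauchy–Schwarz,

$$\widehat P_d(A)\le e^{O(r)}\sqrt{R(A)}.$$

Take $A=\{\Delta_L<-d^{-0.02}L\}$. Then $R(A)\le e^{-2d^{0.56}}$, so $\widehat P_d(A)\le d^{-0.02}$ for large $d$.

The law $\widehat P_d$ is invariant under permutations of the last $L$ positions, and $q_1=\dots=q_L$. The total depth-$d$ weight $\hat q$ on special observations therefore satisfies

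$$\hat q=\widehat{\mathbb E}\,\frac1L\sum_{m\le L}\xi_m\ge q_1-2d^{-0.02}.$$

By (8) and $d^{-0.02}\le\lambda d^{-0.01}$, we get $\hat q\ge p+\eta$ with $\eta=c\min\{1,\lambda\ln^2d\}$. If $\lambda\ln^2d\ge C$, then $\theta_1=\Theta$ and $\hat q\ge1-\alpha$.

*Step 5: Convert this into lost coverage.* Let $Y$ be uniform on $[0,1]$ at the special point and uniform on $[1,2]$ elsewhere. The $N-S_N$ non-special observations have the highest scores, in uniformly random order, and they share the weight $1-\hat q$ equally.

Given covariates in $\mathcal E$, a non-special test point is thus missed with probability at least $\min\{1,\alpha/(1-\hat q)\}-O(1/d)$. It is missed with certainty if $\hat q\ge1-\alpha$. The probability that $\mathcal E$ holds and the test point is non-special is at least $1-p-1/d$.

The miss probability is therefore at least $\min\{1-p,\alpha(1+\eta)\}-O(1/d)$. Since $1-p>\alpha$ and $1/d\le\lambda d^{-0.99}$, this gives the stated gap. When $\lambda\ln^2d\ge C$, the miss probability is at least $1-p-1/d$. ∎

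### B.3 Proof of Corollary 5.3

For part 1, use Theorem 5.1 when $d\le\sqrt t$ and Theorem 5.2 otherwise. The term $1/N\le\lambda/\sqrt t$ is negligible. The matching upper bound at fixed depth is Theorem 4.3.

For part 2, if $\Psi\to0$, then $G\to0$ by Theorem 4.3 and $G\ge-1/N$. Suppose instead that $\Psi$ is bounded away from zero (respectively, tends to infinity) along a subsequence. After passing to a further subsequence, one of two cases holds.

- *The depth tends to infinity, and $\lambda\ln^2d$ is bounded away from zero (respectively, tends to infinity).* Then eventually $d\ge\lambda^{-100}$, and Theorem 5.2 applies. For the conclusion that coverage vanishes, apply it with arbitrarily large fixed $K$.
- *The quantity $\lambda\ln^2(d+2)$ is bounded, and $\lambda\sqrt{\ln t}$ is bounded away from zero (respectively, tends to infinity).* Then $\ln^2(d+2)=O(\sqrt{\ln t})$, so $\ln\frac t{d+2}\sim\ln t$, and Theorem 5.1 applies.

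In both cases $G$ is bounded away from zero (respectively, the worst-case coverage tends to zero). ∎
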